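\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\def\proof{\noindent {\sl Proof.\ \ }}
\def\qed{\hfill$\Box$\medskip}
\def\true{{\sf true}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{A representation theorem for merging\\ with unknown reliability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}

Sources of unknown reliability can be merged by accepting what holds under all
weightings. This article derives that method from postulates, when the alphabet
is finite and each source provides a multiset of formulae. The central
requirement is that not knowing how two sources compare amounts to a
disjunction of three cases: the first is more, equally or less reliable than
the second. Together with unanimity and three conditions on single sources, it
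characterizes the operators that minimize a sum of integer distances under
arbitrary positive weights. In contrast, whether a finite table of results for
one-formula sources comes from some integer distance is undecidable, by the
recent negative solution of Hilbert's tenth problem over the rationals. No
effectively checkable list of postulates characterizes these tables.

\end{abstract}

\section{Introduction}

Two witnesses contradict each other, and nothing tells which deserves more
trust. Liberatore~\cite{libe-21} argues that giving them the same weight is a
mistake: it produces conclusions that are lost as soon as one witness turns out
to be the better one. His remedy is to merge under all positive weights and to
keep every model that some of them select.

The argument shows that equal weights are wrong. It does not show that all
weights are right. Why should reliability be a number? Why should that number
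multiply a distance?

An example shows what is at stake. Two sources $S$ and $T$ grade how implausible
three scenarios are; lower is better. The last column is the grade given by a
single source $S+T$ that says everything the two say.

\begin{center}
\begin{tabular}{cccc}
scenario & $S$ & $T$ & $S+T$ \\
\hline
$A$ & 3 & 0 & 3 \\
$B$ & 2 & 2 & 4 \\
$C$ & 0 & 3 & 3
\end{tabular}
\end{center}

Scenario $B$ looks like a sensible compromise. Neither $A$ nor $C$ is better for
both sources. Yet, no weights select it, and merging with unknown reliability
discards it~\cite{libe-21}.

Is there a reason to discard $B$ for someone who does not believe in weights?

There is. Either the sources are equally reliable or one is more reliable than
the other. If they are equally reliable, they may as well be the single source
$S+T$, which selects $A$ and $C$. If $S$ is the more reliable, what it says has
all the support of what $T$ says, and some more. This is like having a source
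that says $S+T$ and another that only confirms $S$. The first of these selects
$A$ and $C$, the second $C$: they agree on $C$. In the same way, if $T$ is the
more reliable the result is $A$. None of the three cases gives $B$.

The reasoning rests on two principles. Sources that agree are followed. Ignorance
of how two sources compare is the disjunction of the three ways they may compare.
In the example, a single comparison removes all conflicts. In general it does
not, and the cases are split again.

Belief merging usually justifies an operator by a representation theorem, which
turns postulates into a preorder over models~\cite{kats-mend-91,koni-pere-02}.
That route is closed here, since merging with unknown reliability does not in
general minimize any preorder~\cite{libe-21}. This article shows that the two
principles take its place. The results are the following; alphabets are always
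finite and distances are integers.

\begin{itemize}

\item If sources provide multisets of formulae and a single source is merged by
a sum of distances, exactly one way of merging many sources obeys the two
principles. It is merging with all weights (Theorem~\ref{unique}).

\item Neither the distance nor the sum has to be assumed. With three postulates
on single sources, the two principles characterize merging with unknown
reliability, and determine the distance up to a factor
(Theorem~\ref{representation}). A further postulate characterizes the distances
that come from a distance between models (Theorem~\ref{between}).
Characterizing the case of multiple formulae per source was left open by
Liberatore~\cite{libe-21}; these theorems are an axiomatic answer.

\item If every source provides one formula but fresh variables may be introduced
as synonyms, Dalal's revision has exactly one extension that obeys the two
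principles and is invariant under synonyms. It is merging with the Hamming
distance and all weights (Theorem~\ref{hamming}).

\item If every source provides one formula, whether some given results of merging
are explained by a distance is undecidable, already with three formulae
(Theorem~\ref{undecidable}). As a result, no effectively checkable list of
postulates characterizes these operators one alphabet at a time
(Corollary~\ref{no-postulates}). This part, and only this, relies on the
undecidability of Hilbert's tenth problem over the
rationals~\cite{open-26,bhar-buru-26}.

\end{itemize}

The next two sections define the operators and the postulates. Four sections
then prove the results in the order above. The last lists open problems and
related work.

\section{Merge by weights}

The alphabet is finite and not empty. A formula is identified with the set of its
models; for example, $\{I,J\}$ is the formula satisfied by $I$ and $J$ only. The
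integrity constraints $\mu$ and the formulae provided by the sources are always
consistent, each by itself.

A {\em source} is a finite non-empty multiset of formulae. They all have the
reliability of the source, and may contradict each other. The multiset union of
two sources is $S+T$, and that of $k$ copies of $S$ is $kS$; terms of coefficient
zero are omitted from sums. A formula $F$ also denotes the source providing only
$F$. A {\em profile} $E$ is a finite non-empty multiset of sources, written by
separating them with commas. Therefore, $S+T$ is one source while $S,T$ are two.
In expressions like $E,S,T$ the part $E$ may be empty.

\begin{definition}

A merging operator maps every $\mu$ and $E$ to a non-empty set of models
$\Delta_\mu(E) \subseteq \mu$.

\end{definition}

This definition embeds postulates IC0, IC1 and IC3 of Konieczny and Pino
P\'erez~\cite{koni-pere-02}.

\begin{definition}

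A distance is a function $d(I,F)$ from models and consistent formulae to the
non-negative integers such that $d(I,F)=0$ if and only if $I \in F$. It is a
distance between models if $d(I,F)=\min_{J \in F} d(I,J)$ for all $I$ and $F$,
where $d(I,J)$ stands for $d(I,\{J\})$. It is a metric if $d(I,J)$ is also
symmetric and obeys the triangle inequality.

\end{definition}

The general form is called a model-formula distance by
Liberatore~\cite{libe-21}. The drastic distance, which is $1$ on all pairs of
different models, is a metric. So is the Hamming distance $dh$, which counts the
variables where two models differ.

The distance from a source is $d(I,S)=\sum_{F \in S} d(I,F)$, repetitions
included. Consequently, $d(I,S+T)=d(I,S)+d(I,T)$.

\begin{definition}[\cite{libe-21}]

A model is in $\Delta^d_\mu(S_1,\ldots,S_m)$ if, for some positive integers
$w_1,\ldots,w_m$, it minimizes the following function over the models $I$ of
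$\mu$:
\[
w_1 \, d(I,S_1) + \cdots + w_m \, d(I,S_m)
\]

\end{definition}

This is merging with unknown reliability, originally denoted
$\Delta^{d,W_\exists,\cdot}$. Positive rational weights select the same models,
since denominators can be cleared. Repeating a source in a profile has no
effect, since the weights of the copies can be added together or split apart.

\section{Postulates}

Six postulates are used:

\begin{itemize}

\item three are about a single source, where reliability plays no role;

\item three tell how many sources of unknown reliability are combined.

\end{itemize}

The first two are IC2 restricted to a single formula and IC7--IC8 restricted to a
single source~\cite{koni-pere-02}.

\begin{description}

\item[Agreement.] If $F \wedge \mu$ is consistent, then
$\Delta_\mu(F) = F \wedge \mu$.

\item[Restriction.] If $\Delta_\mu(S) \wedge \mu'$ is consistent, then
$\Delta_{\mu \wedge \mu'}(S) = \Delta_\mu(S) \wedge \mu'$.

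\item[Compensation.] If $\mu=\{I,J\}$ with $I \neq J$, $\Delta_\mu(F)=\{I\}$ and
$\Delta_\mu(G)=\{J\}$, then $\Delta_\mu(pF+qG)=\mu$ for some positive integers
$p$ and $q$.

\end{description}

Compensation is close to the majority postulate~\cite{koni-pere-02}. The latter
requires that enough copies of a formula win. Compensation requires that
suitable numbers of copies of two opposing formulae draw.

The other postulates formalize the argument in the introduction. The three
{\em cases} of a profile $E,S,T$ on the sources $S$ and $T$ are:

\begin{center}
\begin{tabular}{ll}
$E,\ S,\ S+T$ & $S$ is more reliable than $T$ \\
$E,\ S+T$     & they are equally reliable \\
$E,\ T,\ S+T$ & $T$ is more reliable than $S$
\end{tabular}
\end{center}

The first case does not tell by how much $S$ is more reliable. The confirmation
of $S$ comes from a source whose reliability is itself unknown.

\begin{description}

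\item[Unanimity.] If $\Delta_\mu(S_1) \wedge \cdots \wedge \Delta_\mu(S_m)$ is
consistent, it is equal to $\Delta_\mu(S_1,\ldots,S_m)$.

\item[Information.] If $E'$ is a case of $E,S,T$, then
$\Delta_\mu(E') \subseteq \Delta_\mu(E,S,T)$.

\item[Exhaustion.]
$\Delta_\mu(E,S,T) \subseteq
\Delta_\mu(E,S,S+T) \cup \Delta_\mu(E,S+T) \cup \Delta_\mu(E,T,S+T)$.

\end{description}

Information tells that no conclusion is lost by learning how two sources compare.
Exhaustion tells that a conclusion is drawn if it would be drawn however they
compare. The two together are called {\em trichotomy}:
\[
\Delta_\mu(E,S,T) =
\Delta_\mu(E,S,S+T) \vee \Delta_\mu(E,S+T) \vee \Delta_\mu(E,T,S+T)
\]

Unanimity is a weak form of IC5 and IC6, where the parts that agree are single
sources. The full IC6 is not available. Although it is claimed in the January
2021 version of~\cite{libe-21}, it fails: with $\mu=\true$ and a single variable,
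merging $x,\neg x$ gives $\true$ and merging $x$ gives $x$, but merging
$x,\neg x,x$ still gives $\true$.

\begin{lemma}
\label{sound}

For every distance $d$, the operator $\Delta^d$ satisfies the six postulates.

\end{lemma}

\proof A single source $S$ selects the models of $\mu$ that minimize $d(I,S)$.
This implies Agreement and Restriction. Compensation holds with
$p=d(I,G)-d(J,G)$ and $q=d(J,F)-d(I,F)$.

If some model minimizes all functions $d(I,S_i)$ over $\mu$, a sum of them with
positive weights is minimized exactly by the models that minimize all. This is
Unanimity.

For trichotomy, let $w$ and $w'$ be the weights of $S$ and $T$. Their
contribution to the weighted sum is:
\begin{equation}
\label{euclid}
w \, d(I,S) + w' d(I,T) =
\begin{cases}
(w-w') \, d(I,S) + w' d(I,S+T) & \mbox{if } w > w' \\
w \, d(I,S+T)                  & \mbox{if } w = w' \\
(w'-w) \, d(I,T) + w \, d(I,S+T) & \mbox{if } w < w'
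\end{cases}
\end{equation}
Every weighted sum for $E,S,T$ is therefore a weighted sum for one of its cases.
Conversely, expanding $d(I,S+T)$ turns a weighted sum for a case into one for
$E,S,T$, with all weights positive. The two sides of trichotomy minimize the same
functions.~\qed

\section{Finiteness}

Trichotomy reduces a profile to three others. These are not smaller: two have as
many sources as the original, and more formulae. Careless splitting may go on
forever. This section proves that:

\begin{itemize}

\item if the sources to compare are properly chosen, all conflicts disappear in a
finite number of steps;

\item therefore, Unanimity and trichotomy leave no freedom once single sources
are merged by a distance.

\end{itemize}

The first point is a fact about vectors of integers. If the models of $\mu$ are
$I_1,\ldots,I_k$, the {\em column} of a source $S$ is
$[d(I_1,S),\ldots,d(I_k,S)]$. A {\em matrix} is a finite non-empty multiset of
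integer vectors of length $k$; the matrix of a profile comprises the columns of
its sources. The cases of a matrix on two columns $u$ and $v$ are defined as for
profiles: the pair is replaced by $u,u+v$, by $u+v$ alone, or by $v,u+v$. The
matrices of the cases of a profile are the cases of its matrix.

\begin{definition}

A matrix is aligned on a pair of indices $i,j$ if the differences $u_i-u_j$ of
its columns $u$ are all non-negative or all non-positive. It is aligned if it is
aligned on all pairs.

\end{definition}

\begin{lemma}
\label{aligned}

In an aligned matrix, some index is a point of minimum of all columns.

\end{lemma}

\proof Let $i$ precede $j$ when $u_i \leq u_j$ for all columns $u$. This relation
is transitive, and is total by alignment. Some index therefore precedes
all.~\qed

The next lemma is an induction principle. It is a form of an argument used by De
Concini and Procesi~\cite{deco-proc-85} for subdividing cones.

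\begin{lemma}
\label{induction}

Let a property of matrices with columns of length $k$ be such that:

\begin{enumerate}

\item it holds for all aligned matrices;

\item if it holds for the three cases of a matrix on two of its columns, it holds
for that matrix.

\end{enumerate}

Then, it holds for all matrices with columns of length $k$.

\end{lemma}

\proof By contradiction, some matrices are counterexamples. Take one that is
aligned on the largest number of pairs, and let $P$ be the set of these pairs. By
the first assumption, some pair $i,j$ is not in $P$. By maximality, no
counterexample is aligned on both $P$ and $i,j$.

For a counterexample aligned on $P$, let $a$ and $b$ be the largest and the
smallest difference $u_i-u_j$ of its columns. Since it is not aligned on $i,j$,
it holds $a>0>b$. Let $n$ be the number of its columns of difference $a$ or $b$.
Among these counterexamples, let $M$ have the least $a-b$ and, subject to this,
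the least $n$. It exists because both are positive integers.

Let $u$ and $v$ be columns of $M$ of difference $a$ and $b$, respectively. By the
second assumption, a case $M'$ of $M$ on $u$ and $v$ is a counterexample. It is
aligned on $P$, since a sum of non-negative numbers is non-negative and a sum of
non-positive numbers is non-positive.

The matrix $M'$ is obtained by removing at least one of $u$ and $v$ and adding
$u+v$. The difference of the new column is $a+b$, which is strictly between $b$
and $a$. All differences of $M'$ are therefore between $b$ and $a$, and fewer
than $n$ are equal to $a$ or $b$. If one of these two values disappears, $M'$ has
a smaller $a-b$. Otherwise, it has the same $a-b$ and a smaller $n$. Both
contradict the choice of $M$.~\qed

The two halves of trichotomy now bound an operator from opposite sides.

\begin{theorem}
\label{unique}

Let $d$ be a distance and $\Delta$ a merging operator such that
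$\Delta_\mu(S)=\Delta^d_\mu(S)$ for every $\mu$ and every single source $S$.

\begin{enumerate}

\item If $\Delta$ satisfies Information, then
$\Delta^d_\mu(E) \subseteq \Delta_\mu(E)$ for all $\mu$ and $E$.

\item If $\Delta$ satisfies Unanimity and Exhaustion, then
$\Delta_\mu(E) \subseteq \Delta^d_\mu(E)$ for all $\mu$ and $E$.

\end{enumerate}

Therefore, $\Delta$ satisfies Unanimity and trichotomy if and only if
$\Delta=\Delta^d$.

\end{theorem}

\proof Let $I$ be minimal for $E$ under the weights $w_1,\ldots,w_m$. That
$I \in \Delta_\mu(E)$ is proved by induction on $w_1+\cdots+w_m$. If $m=1$ this
is the assumption. Otherwise, Equation~(\ref{euclid}) on any two sources shows
that $I$ is minimal for a case $E'$ of $E$ under weights of smaller sum. By
induction $I \in \Delta_\mu(E')$, and by Information $I \in \Delta_\mu(E)$.

For the second claim, $\mu$ is fixed and Lemma~\ref{induction} is applied to this
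property of a matrix: every profile $E$ having that matrix satisfies
$\Delta_\mu(E) \subseteq \Delta^d_\mu(E)$.

If the matrix of $E$ is aligned, by Lemma~\ref{aligned} some model is selected by
each source of $E$ alone. The two operators coincide on single sources and both
satisfy Unanimity. As a result, they coincide on $E$.

If the property holds for the three cases of the matrix of $E$ on two columns,
let $E_1,E_2,E_3$ be the cases of $E$ on the corresponding sources. By Exhaustion
of $\Delta$ and trichotomy of $\Delta^d$:
\[
\Delta_\mu(E)
\subseteq \bigcup_{i=1}^3 \Delta_\mu(E_i)
\subseteq \bigcup_{i=1}^3 \Delta^d_\mu(E_i)
= \Delta^d_\mu(E)
\]
The final claim follows from the two containments and Lemma~\ref{sound}.~\qed

An operator that concludes something more than $\Delta^d$ sometimes has to
retract it when told how two sources compare. An operator that concludes less
either ignores an agreement or misses something true in all three cases.

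The proof of Lemma~\ref{induction} is also a procedure. It takes the pairs of
models in a fixed order, finds the first on which the sources disagree, and
splits on the two sources that disagree the most. Every branch ends in a
unanimous profile. The disjunction of their results is $\Delta^d_\mu(E)$, found
without ever choosing a weight.

\section{Distances}

Theorem~\ref{unique} starts from a distance. This section builds one from the
postulates, in three steps:

\begin{itemize}

\item each source orders the models, and joining sources respects the orders;

\item each formula can be cancelled by formulae that exclude one model each;

\item how many of them are needed tells the distance.

\end{itemize}

In the following three lemmas, $\Delta$ is an operator that satisfies the six
postulates. The order of a source is defined by $I \leq_S J$ if
$I \in \Delta_{\{I,J\}}(S)$. Its strict part is $<_S$. The source {\em ties} $I$
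and $J$ if both $I \leq_S J$ and $J \leq_S I$. It is {\em neutral} if it ties all
pairs of models.

\begin{lemma}
\label{additive}

Every $\leq_S$ is a total preorder, and $\Delta_\mu(S)=\min(\mu,\leq_S)$. If
$I \leq_S J$ and $I \leq_T J$, then $I \leq_{S+T} J$, and this comparison is
strict if and only if at least one of the first two is.

\end{lemma}

\proof The first part is the usual argument~\cite{kats-mend-91}. The order is
total because results are not empty. If $J \in \Delta_\mu(S)$ and $I \in \mu$,
Restriction gives $\Delta_{\{I,J\}}(S)=\Delta_\mu(S) \cap \{I,J\}$. Therefore,
$J \leq_S I$ holds, and $I \leq_S J$ holds if and only if
$I \in \Delta_\mu(S)$. This proves that $\Delta_\mu(S)$ comprises the models of
$\mu$ that are less than or equal to all models of $\mu$. It also proves
transitivity. If $I \leq_S J \leq_S K$, then $\Delta_{\{I,J,K\}}(S)$ contains $J$
if it contains $K$, and contains $I$ if it contains $J$. Not being empty, it
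contains $I$, which implies $I \leq_S K$.

For the second part, let $\mu=\{I,J\}$,
$A=\Delta_\mu(S) \cap \Delta_\mu(T)$ and $B=\Delta_\mu(S+T)$. The claim is
$A=B$. Since $I \in A$, Unanimity gives $\Delta_\mu(S,T)=A$. Information gives
$B \subseteq A$. Since $B$ is not empty and is contained in both $\Delta_\mu(S)$
and $\Delta_\mu(T)$, Unanimity gives
$\Delta_\mu(S,S+T)=\Delta_\mu(T,S+T)=B$. All three cases of $S,T$ result in $B$,
and Exhaustion gives $A \subseteq B$.~\qed

Two consequences are used repeatedly: $kS$ has the same order as $S$; adding a
source that ties two models does not change how they compare.

Let $N_I$ be the formula satisfied by all models but $I$. By Agreement, it ties
the models other than $I$, and strictly prefers each of them to $I$.

\begin{lemma}
\label{neutral}

For every consistent formula $F$ there are integers $k>0$ and $c_I \geq 0$ such
that $kF+\sum_I c_I N_I$ is neutral, and $c_I=0$ exactly when $I$ is maximal
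according to $\leq_F$.

\end{lemma}

\proof Let $R$ be a maximal model. If $I <_F R$, then $F$ selects $I$ out of
$\{I,R\}$ while $N_I$ selects $R$. By Compensation, some source $p_I F+q_I N_I$
ties $I$ and $R$. Let $k$ be a positive common multiple of these numbers $p_I$.
Let $c_I=q_I k/p_I$ if $I <_F R$, and $c_I=0$ otherwise.

For every $I \neq R$, the source $kF+c_I N_I$ ties $I$ and $R$. Since $c_R=0$,
the rest of the sum is made of formulae $N_K$ with $K \notin \{I,R\}$, which also
tie them. The whole sum ties every model with $R$.~\qed

\begin{lemma}
\label{distance}

There is a distance $d$ such that $\Delta_\mu(S)=\Delta^d_\mu(S)$ for every $\mu$
and every single source $S$. It is unique up to a positive factor.

\end{lemma}

\proof For an arbitrary model $R$, the only maximal model of $N_R$ is $R$.
Lemma~\ref{neutral} applied to this formula gives a neutral source
$Z=\sum_I z_I N_I$ where all $z_I$ are positive.

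The first step is that a source $A=\sum_I a_I N_I$ with positive coefficients
orders the models by increasing $a_I/z_I$. Let $I \neq J$ be such that
$a_I/z_I \leq a_J/z_J$. The source $Z'=z_I N_I+z_J N_J$ ties $I$ and $J$, since
$Z$ does and is obtained from $Z'$ by adding formulae that tie them. Moreover:
\[
z_I A = a_I Z' + (a_J z_I - a_I z_J) N_J + \sum_{K \neq I,J} z_I a_K N_K
\]
All terms tie $I$ and $J$ except for $N_J$, which strictly prefers $I$.
Therefore, $A$ ties them if $a_I/z_I=a_J/z_J$, and strictly prefers $I$
otherwise.

The second step defines the distance. Lemma~\ref{neutral} gives a neutral source
$kF+\sum_I c^F_I N_I$ for each formula $F$. Formulae are finitely many and
multiples of neutral sources are neutral, so $k$ can be taken the same for all.
With $z=\prod_I z_I$, the following is a non-negative integer:
\[
d(I,F) = z \left( \max_J \frac{c^F_J}{z_J} - \frac{c^F_I}{z_I} \right)
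\]

Given a source $S$, let $c_I=\sum_{F \in S} c^F_I$. The source
$kS+\sum_I c_I N_I$ is a sum of neutral sources, and is therefore neutral. If $t$
is an integer such that $t z_I > c_I$ for all $I$, the following is an equality
of multisets:
\[
kS + tZ = \Big( kS + \sum_I c_I N_I \Big) + \sum_I (t z_I - c_I) N_I
\]
The left-hand side has the order of $S$. The right-hand side has the order of its
last sum, which is by increasing $t-c_I/z_I$ by the first step. This is the order
by increasing $d(I,S)$, since $d(I,S)$ is a constant minus $z c_I/z_I$. By
Lemma~\ref{additive}, $\Delta_\mu(S)$ comprises the models of $\mu$ that minimize
$d(I,S)$.

The minimum of $d(I,F)$ over all models is zero by construction. It is attained
on $\Delta_\true(F)$, which is $F$ by Agreement. This proves that $d$ is a
distance.

Let $d'$ be another distance giving the same results on single sources. Since $Z$
is neutral, $z_I \, d'(I,N_I)$ is a positive constant $a$. Since
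$kF+\sum_I c^F_I N_I$ is neutral, $k \, d'(I,F) + a \, c^F_I/z_I$ does not depend
on $I$. The minimum of $d'(I,F)$ being zero, $d'=\frac{a}{kz}\,d$ follows.~\qed

The main result of this article can now be stated.

\begin{theorem}
\label{representation}

A merging operator satisfies Agreement, Restriction, Compensation, Unanimity,
Information and Exhaustion if and only if it is $\Delta^d$ for some distance $d$.
The distance is unique up to a positive factor.

\end{theorem}

\proof One direction is Lemma~\ref{sound}. In the other, Lemma~\ref{distance}
provides a distance $d$, unique up to a factor, such that the operator coincides
with $\Delta^d$ on single sources. Theorem~\ref{unique} extends the equality to
all profiles.~\qed

The distances between models are singled out by how they treat disjunctions.

\begin{theorem}
\label{between}

A merging operator is $\Delta^d$ for some distance between models $d$ if and only
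if it satisfies the six postulates and, for all $\mu$, $S$, $F$ and $G$:
\[
\Delta_\mu(S + (F \vee G)) \subseteq \Delta_\mu(S+F) \cup \Delta_\mu(S+G)
\]

\end{theorem}

\proof By Theorem~\ref{representation}, the operator can be assumed to be
$\Delta^d$ for some distance $d$. Let $f$, $g$ and $h$ map each model to its
distance from $F$, $G$ and $F \vee G$.

If $d$ is a distance between models, then $h=\min(f,g)$. Let $I$ minimize
$d(I,S)+h(I)$ over $\mu$. If $h(I)=f(I)$ it also minimizes $d(I,S)+f(I)$, because
$h \leq f$. Otherwise, the same holds for $g$. This proves the containment.

Conversely, let the containment hold and $F \wedge G$ be inconsistent. Doubling
the neutral source that Lemma~\ref{neutral} gives for $F \vee G$ and removing one
copy of this formula produces a source $S$ such that $S+(F \vee G)$ is neutral:
$d(I,S)+h(I)$ is constant. For $\mu=\true$, the containment tells that every
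model minimizes either $f-h$ or $g-h$.

The function $g-h$ is positive on $F$ and zero on $G$. The models of $F$ do not
minimize it, and therefore minimize $f-h$. As a result, the minimum of $f-h$ is
zero. By symmetry, so is that of $g-h$. This proves $h=\min(f,g)$. Induction on
the number of models of a formula shows that $d$ is a distance between
models.~\qed

On six or more variables, none of the six postulates follows from the others.
The alphabet is then large enough for the Hamming distances from two formulae to
take arbitrary values up to $3$: each formula is the conjunction of three
variables of its own. Every operator below violates only the postulate it is
listed with.

\begin{description}

\item[Agreement.] The result is always $\mu$.

\item[Restriction.] Merge by the drastic distance if $\mu$ has at most two
models, and by the Hamming distance otherwise.

\item[Unanimity.] Use $\Delta^{dh}$ on single sources, and return $\mu$ on all
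other profiles.

\item[Information.] Use $dh$ with equal weights. Of three models at distances
$[3,0]$, $[1,1]$ and $[0,3]$ from $S$ and $T$, only the second is selected by
$S,T$, but the third is selected by $S,S+T$. This is Liberatore's objection to
equal weights.

\item[Exhaustion.] Use $dh$ and select the undominated models: those such that no
other model of $\mu$ is at least as close to all sources and closer to one. This
operator keeps $B$ in the example of the introduction. Information holds because
a model dominated in a profile is dominated in its cases.

\item[Compensation.] Let $d(I,F)$ take real values, with three models at
distances $[1,1+2\sqrt2]$, $[2,1+\sqrt2]$ and $[3,1]$ from two formulae. The
proof of Lemma~\ref{sound} gives the other five postulates both for integer and
for real weights. The second model is selected only if $w_1=\sqrt2\,w_2$. The two
operators differ while coinciding on single sources, which Lemma~\ref{distance}
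and Theorem~\ref{unique} would forbid under Compensation.

\end{description}

The last example also shows that Theorem~\ref{unique} does not extend to
real-valued distances.

\section{Hamming distance}

In the basic setting of belief merging each source provides one formula, and
$S+T$ cannot be written. For the Hamming distance it can be simulated. Two
formulae that share no variables are joined by conjoining them. Two formulae that
share variables are first separated by introducing synonyms.

In this section an operator is defined on all finite alphabets, but only on
profiles of one-formula sources. Unanimity is unchanged. The other conditions
are:

\begin{description}

\item[Disjoint trichotomy.] If $F$ and $G$ are written on disjoint sets of
variables, then
\[
\Delta_\mu(E,F,G) = \Delta_\mu(E,F,F \wedge G) \vee \Delta_\mu(E,F \wedge G)
\vee \Delta_\mu(E,G,F \wedge G)
\]

\item[Synonyms.] Let $\mu$, $E$ and $F$ be on the alphabet $X$. Let $X'$ be a
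disjoint copy of $X$, let $F'$ be the copy of $F$ on $X'$, and let $X \equiv X'$
state that each variable is equivalent to its copy. On the alphabet $X \cup X'$:
\[
\Delta_{\mu \wedge (X \equiv X')}(E,F') = \Delta_\mu(E,F) \wedge (X \equiv X')
\]

\end{description}

A source may use its own words, as long as the constraints tell what they mean.

\begin{theorem}
\label{hamming}

Exactly one such operator coincides with Dalal's revision~\cite{dala-88}
$\Delta^{dh}_\mu(F)$ on single formulae and satisfies Unanimity, Disjoint
trichotomy and Synonyms. It is $\Delta^{dh}$.

\end{theorem}

\proof Two facts about $dh$ are needed. First, each model of $\mu$ extends to
exactly one model of $\mu \wedge (X \equiv X')$, and under this correspondence
$E,F$ and $E,F'$ have the same matrix. Second, if $F$ and $G$ share no variables
then $dh(I,F \wedge G)=dh(I,F)+dh(I,G)$. With Lemma~\ref{sound}, they show that
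$\Delta^{dh}$ satisfies the conditions.

Let $\Delta$ satisfy them. Lemma~\ref{induction} is applied to this property of a
matrix $M$: for every alphabet, every $\mu$ and every profile whose matrix is $M$
under some enumeration of the models of $\mu$, the operators $\Delta$ and
$\Delta^{dh}$ give the same result.

For aligned matrices, it follows from Lemma~\ref{aligned} and Unanimity. Let it
hold for the three cases of $M$ on $u$ and $v$. Let $E,F,G$ have matrix $M$ under
$\mu$, where $u$ and $v$ are the columns of $F$ and $G$. By the first fact,
$E,F',G$ has matrix $M$ under $\mu \wedge (X \equiv X')$. Disjoint trichotomy
applies to $F'$ and $G$. By the second fact, the matrices of the three resulting
profiles are the cases of $M$. The two operators coincide on them, and therefore
on $E,F',G$. By Synonyms, they coincide on $E,F,G$ under $\mu$.~\qed

\section{Sources providing one formula}

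The characterizations so far go beyond the basic setting: they use either
multiple formulae or fresh variables. Can the operators $\Delta^d$ be
characterized with neither? Not effectively:

\begin{itemize}

\item merging three formulae can force three distance vectors to lie on a line;

\item points on lines express polynomial equations;

\item distances are integers, so the solutions they encode are rational.

\end{itemize}

The argument uses the following recent result: {\em no algorithm decides whether
a polynomial with integer coefficients has a rational zero}. It was obtained by
OpenAI~\cite{open-26}, and is also Corollary~1.2(3) of Bhargava and
Burungale~\cite{bhar-buru-26}. Both are preprints. The reduction below does not
depend on them; only the conclusion of undecidability does.

Equations are first put in a convenient form. A {\em label} is $0$, $1$ or an
unknown. A {\em proportion} $(s_1,s_2,s_3;t_1,t_2,t_3)$ among six labels is the
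condition:
\[
s_1<s_2<s_3, \qquad t_1<t_2<t_3, \qquad
\frac{s_2-s_1}{s_3-s_1} = \frac{t_2-t_1}{t_3-t_1}
\]

\begin{lemma}
\label{proportions}

From a polynomial $P$ with integer coefficients one can compute a finite
non-empty system of proportions that has a rational solution if and only if $P$
has a rational zero. The system contains $(0,1,a;0,1,a)$ for each of its unknowns
$a$.

\end{lemma}

\proof The polynomial is assumed to have at least a variable, possibly unused.
Every rational is a difference of two rationals greater than one. Each variable
is therefore replaced by a difference of two unknowns that range over the
rationals greater than one. The result is written $P_1-P_2$, where both parts
have non-negative coefficients. For an arbitrary unknown $a$, it vanishes if and
only if $aP_1+a=aP_2+a$.

Both sides are built from the unknowns by sums and products only, so all their
subterms are greater than one. Naming each compound subterm by a new unknown and
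identifying the names of the two sides gives equations $c=ab$ and $c=a+b$.

Sums are removed by an identity of Robinson~\cite{robi-49}: for $c \neq 0$, the
equation $c=a+b$ is equivalent to $(ac+1)(bc+1)=c^2(ab+1)+1$. Naming subterms
again leaves only equations $c=ab$ and $c=a+1$ among unknowns greater than one.

The proportion $(0,1,a;0,1,a)$ states $a>1$. Among such numbers, $c=ab$ is
equivalent to $(0,1,a;0,b,c)$. For $c=a+1$, a new unknown $e=a^2$ is first
defined in this way. The equation is then equivalent to $(0,1,c;1,a,e)$, since
$(a-1)/(a^2-1)=1/(a+1)$.~\qed

An {\em observation} is a statement $\Delta_\mu(E)=M$, where $M$ is a set of
models and every source of $E$ provides one formula. A distance $d$ {\em
explains} it if $\Delta^d_\mu(E)=M$.

\begin{theorem}
\label{undecidable}

From a polynomial $P$ with integer coefficients one can compute an alphabet and a
finite list of observations such that:

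\begin{enumerate}

\item if some distance explains them, then $P$ has a rational zero;

\item if $P$ has a rational zero, then some metric explains them.

\end{enumerate}

The profiles only use three formulae of one model each, and the constraints have
at most three models. Therefore, whether such a list is explained by a distance
is undecidable. The same holds for distances between models and for metrics.

\end{theorem}

\proof Take the system of Lemma~\ref{proportions}. Each proportion
$(s_1,s_2,s_3;t_1,t_2,t_3)$ is given three models $A_1,A_2,A_3$ of its own; the
first label of $A_i$ is $s_i$, its second label is $t_i$. Three further models
$J_1,J_2,J_3$ define the formulae $F_i=\{J_i\}$. The alphabet is large enough for
all these models to be different. The observations are:

\begin{enumerate}

\item[a.] $\Delta_{\{A,B\}}(F_1)=\{A,B\}$ whenever $A$ and $B$ have the same
first label, and $\Delta_{\{A,B\}}(F_2)=\{A,B\}$ whenever they have the same
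second label;

\item[b.] $\Delta_{\{A_i,A_{i+1}\}}(F_1)=\{A_i\}$ and
$\Delta_{\{A_i,A_{i+1}\}}(F_2)=\{A_{i+1}\}$, for each proportion and $i=1,2$;

\item[c.] $\Delta_{\{A_1,A_2,A_3\}}(F_1,F_2)=\{A_1,A_2,A_3\}$, for each
proportion;

\item[d.] $\Delta_{\{A_1,A_2,A_3\}}(F_1,F_2,F_3)=\{A_1,A_3\}$, for each
proportion.

\end{enumerate}

Let $d$ explain them. For a given proportion, let $x_i=d(A_i,F_1)$ and
$y_i=d(A_i,F_2)$. Observations~b imply $x_1<x_2<x_3$ and $y_1>y_2>y_3$. Define:
\[
\lambda=\frac{x_2-x_1}{x_3-x_1}, \qquad
\delta=y_2-(1-\lambda)y_1-\lambda y_3
\]
Under weights $[w_1,w_2]$, the weighted distance of $A_2$ is $w_2\delta$ plus the
average of those of $A_1$ and $A_3$ with coefficients $1-\lambda$ and $\lambda$.
Since observation~c selects $A_2$, it holds $\delta \leq 0$.

The positive weights $W=[y_1-y_3,\ x_3-x_1]$ give the same weighted distance to
$A_1$ and $A_3$. If $\delta<0$, they give a strictly smaller one to $A_2$. This
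is still the case when they are multiplied by a large integer and $F_3$ is added
with weight one, contrary to observation~d. Therefore $\delta=0$, which is the
same as:
\begin{equation}
\label{line}
\frac{x_2-x_1}{x_3-x_1}=\frac{y_2-y_1}{y_3-y_1}
\end{equation}

By observations~a, the distance of a labeled model from $F_1$ is a function
$X(s)$ of its first label, and that from $F_2$ is a function $Y(t)$ of its
second. Thanks to the proportions $(0,1,a;0,1,a)$, both functions are defined on
all labels, $X(0)<X(1)$ and $Y(0)>Y(1)$. Equation~(\ref{line}) for the same
proportions shows that the following two rationals are equal for every label $a$:
\[
v(a)=\frac{X(a)-X(0)}{X(1)-X(0)}=\frac{Y(a)-Y(0)}{Y(1)-Y(0)}
\]
As a result, $v(0)=0$, $v(1)=1$, $X$ is an increasing affine function of $v$ and
$Y$ a decreasing one. Observations~b and Equation~(\ref{line}) then tell that $v$
satisfies every proportion. This proves that $P$ has a rational zero.

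Conversely, let $v$ be a rational solution of the system, with $v(0)=0$ and
$v(1)=1$. Let $q$ be a positive common denominator of its values, and $L$ be $q$
times the largest. For a model $A$ of labels $s$ and $t$, define:
\[
d(A,J_1)=L+q\,v(s), \qquad d(A,J_2)=2L-q\,v(t)
\]
Let $d(A,J_3)$ be $2L$ if $A$ is the middle model of its proportion, and $L$
otherwise. These values are extended by symmetry, and all other pairs of
different models are at distance $L$. All positive distances are integers between
$L$ and $2L$, which implies the triangle inequality.

Observations a and b hold by construction. Since $v$ satisfies the proportions,
$\delta=0$ for each. The weights $W$ select all three models, which is
observation~c. Adding $F_3$ with weight one selects $A_1$ and $A_3$. Under
arbitrary weights $[w_1,w_2,w_3]$, the weighted distance of $A_2$ exceeds the
average above by $w_3L$, so $A_2$ is never selected. This is
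observation~d.~\qed

An operator on one-formula sources that ignores repeated sources is a finite
object: a {\em table} giving a result for every $\mu$ and every non-empty set of
formulae on its alphabet. A list of postulates is {\em effectively checkable} if
it is recursively enumerable and an algorithm tells whether a given table
satisfies a given postulate of the list. This covers IC0--IC8, majority,
arbitration, and every computable scheme of conditions that quantify over the
formulae and the profiles of the table.

\begin{corollary}
\label{no-postulates}

Whether a table is that of $\Delta^d$ for some distance $d$ is undecidable. No
effectively checkable list of postulates is satisfied exactly by these tables on
all finite alphabets. The same holds for distances between models and for
metrics.

\end{corollary}

\proof The tables on an alphabet are finitely many. If those of the operators
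$\Delta^d$ could be recognized, checking them against the observations would
decide the problem of Theorem~\ref{undecidable}.

A list of postulates would allow recognizing them by two searches run in
parallel. The first looks for a violated postulate. The second enumerates the
distances of the given kind and compares their tables with the given one. These
tables are computable, because a model is selected exactly when a system of
linear inequalities in the weights has a rational solution. Exactly one of the
two searches would succeed.~\qed

This does not conflict with Theorem~\ref{representation}. By that theorem, a
table comes from a distance if and only if it can be extended to sources of
multiple formulae while obeying the six postulates. What is undecidable is
whether the extension exists.

Three formulae are the least number for Theorem~\ref{undecidable}.

\begin{theorem}
\label{two}

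Whether a finite list of observations is explained by a distance is decidable if
its profiles use at most two different formulae overall.

\end{theorem}

\proof The unknowns are the distances $x_I$ and $y_I$ of each model from the two
formulae. Observations on a single formula are comparisons among them. With both
formulae, $I \in \mu$ is selected if and only if some rational $r>0$ satisfies
$r(x_I-x_J) \leq y_J-y_I$ for all $J \in \mu$.

This is impossible if $I$ is dominated. Otherwise, the models with $x_J=x_I$
impose nothing, those with $x_J<x_I$ impose positive upper bounds on $r$, and the
others impose lower bounds. An undominated $I$ is therefore excluded exactly when
a lower bound exceeds an upper bound. This means that some $J,K \in \mu$ satisfy
$x_J<x_I<x_K$ and $y_J>y_I>y_K$, and the point $[x_I,y_I]$ is strictly above the
segment joining those of $J$ and $K$.

This criterion turns the observations and the definition of a distance into a
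Boolean combination of polynomial inequalities. Its solvability over the reals is
decidable~\cite{tars-51}. What remains is to convert a real solution into an
integer one.

Each $y_I$ is replaced by $y_I+\epsilon y_I^2$ for a small $\epsilon>0$. Zeros
and comparisons are preserved. In each triple ordered as above, a middle point
strictly above or below the segment stays so. One on the segment moves strictly
below it, by strict convexity. The result is a solution where no such triple is
on a line. It stays a solution when the positive values are replaced by close
enough rationals, equal values by equal values. Clearing denominators gives a
distance.~\qed

\section{Conclusions}

Merging under all weights was proposed as a way of not assuming what is not
known. Theorem~\ref{unique} shows that it is the only way that follows agreeing
sources and reasons by cases on their reliability, once a single source is merged
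by a sum of integer distances. Theorem~\ref{representation} derives the sum and
the distance as well. The weights need not be taken as a measure of anything:
they record a sequence of comparisons between sources.

Other properties come without being required. No postulate mentions repeated
sources, yet repetitions turn out to be irrelevant. No postulate relates
different constraints on more than one source, yet IC7 holds on all profiles.

Sources of multiple formulae may seem a complication of the basic setting. For
the purpose of characterization they are a simplification. With them, six
postulates are enough. Without them and without changing the alphabet, no
effectively checkable list is.

\

Two questions remain open. The first is the size of the case analysis:
Lemma~\ref{induction} proves it finite, but the least number of cases is not
known. The second is what happens without Compensation. The example with
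irrational distances shows that Unanimity and trichotomy may then have more than
one solution. A description of all solutions would tell what unknown reliability
means for aggregation functions such as leximax.

\

The closest earlier work is the following.

The operator, its version for multiple formulae, the objection to equal weights
and the distances $[3,0]$, $[2,2]$, $[0,3]$ are all due to
Liberatore~\cite{libe-21}. He checks which of the usual postulates hold, but does
not give a set of postulates that implies the operator. Aggregating first within
a source and then across sources comes from Konieczny, Lang and
Marquis~\cite{koni-lang-marq-04}. Benferhat, Lagrue and
Rossit~\cite{benf-etal-14} merge ranked bases whose scales are not commensurable;
they consider all compatible scales, but combine them into a single order.
Haret~\cite{hare-21} characterizes Dalal's revision, which is the one-source case
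that Theorem~\ref{hamming} starts from.

Selecting what is optimal for some probability in a set is Levi's
E-admissibility~\cite{levi-74}. It has been axiomatized by Seidenfeld, Schervish
and Kadane~\cite{seid-etal-10}, Heller~\cite{hell-12} and De
Bock~\cite{debo-20}. Their options are lotteries or numerical gambles, and an
axiom on mixtures of options is what excludes a point like $B$. Propositional
models cannot be mixed. Trichotomy obtains the same effect by acting on the
sources, while the options stay fixed.

Deriving additive scores from the consistency of choices under the union of
groups goes back to Young~\cite{youn-75}, and to Gilboa and
Schmeidler~\cite{gilb-schm-03} for rankings based on evidence.
Lemmas~\ref{neutral} and~\ref{distance} are an elementary argument of that kind.
Equation~(\ref{euclid}) is a step of Euclid's algorithm, and the termination
argument of Lemma~\ref{induction} comes from toric
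geometry~\cite{deco-proc-85}. What is added here is reading that step as a
postulate on reliability, and proving that it determines the operator.

Lehmann, Magidor and Schlechta~\cite{lehm-etal-01} characterize distance-based
revision by an infinite scheme of conditions, and Ben-Naim~\cite{benn-06} proves
that finitely many universal conditions are not enough.
Corollary~\ref{no-postulates} shows that for merging with unknown reliability
even infinite computable schemes fail. Encoding arithmetic by points on lines is
von Staudt's idea; Sturmfels~\cite{stur-87} used it to link the rational
realizability of matroids and polytopes to Hilbert's tenth problem.

\end{document}
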